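# Asymptotic Theory for Multi-Dimensional Mode Estimators Averaged over Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kim (1994) showed that the mode estimator based on a uniform kernel with bandwidth $h$ in $\mathbb R^d$ has a random error of order $(nh^{d+1})^{-1/3}$ and a non-normal limit. We obtain this theorem, under a weaker bandwidth condition and with a second order bound on the bias, as the point mass case of a theory for averages of such estimators over convex windows. Averaging over the size of the window reduces the error to order $(nh^{d+2})^{-1/2}$ and makes the limit normal. If the shape also varies, so that the boundaries cross, the average has the linear expansion of a smooth kernel estimator. For a single shape the limit covariance is strictly larger. The best rate $n^{-2/(d+7)}$ for one window thereby improves to the minimax rate $n^{-2/(d+6)}$, and in the symmetric case $n^{-1/3}$ improves to $n^{-1/2}$.

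**KEYWORDS:** Cube root asymptotics, Uniform kernel, Mode estimation, Hoeffding decomposition, Asymptotic linearity.

## 1. INTRODUCTION

Chernoff (1964) estimated a mode by the center of an interval of given length that covers as many observations as possible. Kim and Pollard (1990) placed the resulting $n^{-1/3}$ rate in a general multi-dimensional theory. Kim (1994) allowed the diameter $h$ of the window to shrink, subject to $nh^{d+4}/\log n\to\infty$. The error, multiplied by $(nh^{d+1})^{1/3}$, then converges to the maximizer of a gaussian process with quadratic drift. For an asymmetric density with three derivatives, the best bandwidth gives the rate $n^{-2/(d+7)}$. Smooth kernels give normal limits (Parzen (1962), Eddy (1980), Romano (1988)), and the minimax rate is $n^{-2/(d+6)}$ (Tsybakov (1990)).

Later work on cube root estimators has, to our knowledge, dealt with one window at a time. Seo and Otsu (2018) allow dependent data, and Cattaneo, Jansson and Nagasawa (2020) construct a valid bootstrap. The preprint (20) studies the accuracy of the limit law and the choice of maximizer for the maximum score estimator. Jun, Pinkse and Wan (2015) improve the rate by replacing the maximizer with a quasi-posterior mean. Closest to our subject, Shi, Lu and Song (2018) average maximizers over disjoint subsamples; see also Banerjee, Durot and Sen (2019). The bound of Shi, Lu and Song on the bias of a maximizer is $n^{-5/12}$ up to logarithms, and their average does not reach the rate $n^{-1/2}$.

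In this paper we study the maximizers for all windows jointly, computed from the same sample. Let $\xi_1,\xi_2,\ldots$ be independent, with distribution $P$ and density $p$ on $\mathbb R^d$, and let $P_n$ be the empirical measure. Fix $L\ge1$. A *window* is a compact convex set $K$ with centroid $0$ and $B(0,1/L)\subset K\subset B(0,L)$. Write $|K|$ for its volume and $\|x\|_K=\inf\{r>0:x\in rK\}$. Let $\mathcal K$ be a class of windows, closed in the Hausdorff metric.

For a bandwidth $h=h_n$, let $\hat\Theta_K$ be the compact set of maximizers of $\theta\mapsto P_n(\theta+hK)$. Let $\hat\theta_K$ be any point of it, chosen measurably in $K$ and the data. Let $\theta_K$ maximize
$$F_K(\theta)=h^{-d}P(\theta+hK)=\int_Kp(\theta+hz)\,dz .$$

Call $p$ *regular* if it has bounded continuous derivatives up to order two, $\int|\nabla p|<\infty$, and $P$ has moments of all orders. We always assume one of the following two conditions.

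**(S) Shrinking windows.** We have $h\to0$ and $nh^{d+4}\to\infty$. The density is $C^2$ near its mode, which we take to be $0$, and $A=-\nabla^2p(0)$ is positive definite. Also $\sup_{|x|>\delta}p(x)<p(0)$ for every $\delta>0$.

**(F) Fixed windows.** We have $h=1$, and $p$ is positive and regular. The points $\theta_K$ are bounded, and for some $c>0$ we have $F_K(\theta_K)-F_K(\theta)\ge c\min(|\theta-\theta_K|^2,1)$ for all $\theta$ and all $K\in\mathcal K$.

Given a probability measure $\mu$ on $\mathcal K$ and a bounded measurable weight $w$, which may be matrix valued, put
$$\bar\theta_n=\int w(K)\hat\theta_K\,\mu(dK),\qquad T_n=\int w(K)(\hat\theta_K-\theta_K)\,\mu(dK).\tag{1.1}$$
Thus $T_n$ is the random part of $\bar\theta_n$. Kim's theorem concerns a point mass $\mu$.

Section 2 bounds $T_n$ for every $\mu$. An essential step is a bound on the bias of a single maximizer, which is $O(n^{-2/3})$ under (F). Section 3 sharpens the limit theorem for one window and proves asymptotic normality when the boundaries of the windows are spread out. Its main result, Theorem 3.6, identifies the limit at the rate $(nh^{d+2})^{-1/2}$. This rate is familiar for smooth kernels. What is new is that it holds for averages of maximizers, each of which has only the cube root rate. Section 4 returns to Kim's two examples.

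## 2. RATE OF CONVERGENCE

Put
$$\gamma=(nh^{d+1})^{-1/3},\qquad \epsilon=\gamma/h,\qquad b=h\gamma=(nh^d\gamma^2)^{-1}.$$
All three tend to zero, $nb^2h^d\epsilon=1$, and eventually $n^{-1/3}\le\gamma\le n^{-1/(d+4)}$. Inequalities are asserted for large $n$. In this section the constants $c,C,C_q$ do not depend on $n$, $K$ or $\mu$.

**Theorem 2.1 (Consistency).** Under (S), $\sup_K\sup_{\theta\in\hat\Theta_K}|\theta|\to0$ in probability. Moreover, there is a regular density that satisfies (S) and equals $p$ near $0$. Samples from the two densities can be coupled so that, with probability tending to one, they have the same $\hat\Theta_K$ and $\theta_K$ for all $K$.

**Proof.** Fix $\eta\in(0,1)$ and partition $\mathbb R^d$ into cubes $Q$ of side $\eta h$. For $q\ge2$, Rosenthal's inequality gives
$$\mathbb E|n(P_n-P)Q|^q\le C_q\,nPQ\,(nh^d)^{q/2-1}.$$
Sum over $Q$ and take $q$ large. Since $nh^d\ge n^{4/(d+4)}$, with probability tending to one $|(P_n-P)Q|\le\eta|Q|$ for all $Q$. The cubes meeting the boundary of $\theta+hK$ have total volume at most $C\eta h^d$. Hence $h^{-d}P_n(\theta+hK)-F_K(\theta)\to0$ in probability, uniformly in $\theta$ and $K$. The separation of the mode gives the first assertion.

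Multiply $p$ by a smooth cutoff, equal to one on a small ball $B(0,2\delta)$ and supported where $p$ is $C^2$. Restore the missing mass by a smooth, compactly supported bump of height at most $p(0)/2$, placed away from the cutoff. Couple the samples by keeping the observations in $B(0,2\delta)$. The two criteria then agree on $B(0,\delta)$, which contains all maximizers of both with probability tending to one. The same argument applies to $F_K$. ∎

From now on we assume in proofs that $p$ is regular. Statements about expectations require this assumption. By Theorem 2.1, statements in probability or in distribution do not.

Uniformly in $K$,
$$F_K(\theta_K)-F_K(\theta)\ge c\min(|\theta-\theta_K|^2,1),\qquad -\nabla^2F_K(\theta_K)\to V_K\ge cI.\tag{2.1}$$
Under (F) this follows from the assumption and defines $V_K$. Under (S), $F_K$ is uniformly strongly concave on a fixed ball about $0$ and is uniformly below $F_K(0)$ outside it. Also $\nabla F_K(0)=o(h)$, because $K$ has centroid $0$. This gives (2.1), with $\theta_K=o(h)$ and $V_K=|K|A$.

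Slicing $K$ by lines parallel to $v$ shows that
$$c\min(|v|,1)\le|(K+v)\setminus K|\le C\min(|v|,1).\tag{2.2}$$
In particular, $\nabla^2F_K$ is Lipschitz with constant $C/h$.

Following Kim and Pollard, define
$$g_{K,t}=1_{\theta_K+\gamma t+hK}-1_{\theta_K+hK},\qquad X_K(t)=b\sum_{i\le n}g_{K,t}(\xi_i),\qquad Y_K=X_K-\mathbb EX_K .$$
By (2.1), $\mathbb EX_K(t)\le-c\min(|t|^2,\gamma^{-2})$.

Let the *shell* $S_K(R)$ be the set of points within distance $R\gamma$ of the boundary of $\theta_K+hK$. If $|t|\le R$, then $g_{K,t}$ vanishes outside $S_K(R)$. By convexity,
$$nb^2PS_K(R)\le C(R+R^d),\tag{2.3}$$
and the same bound holds for every translate of the shell.

Here is a heuristic for the rate. The estimator $\hat\theta_K$ is essentially determined by the observations in a shell of relative width $\epsilon$. There is room for about $1/\epsilon$ disjoint shells, so averaging should reduce the error from $\gamma$ to $\gamma\sqrt\epsilon=(nh^{d+2})^{-1/2}$. For this to work, the bias of each $\hat\theta_K$ must be smaller still, however ties are broken.

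**Maximal Inequalities 2.2.** For $q\ge2$, $0<\delta\le1\le R$ and $s\in\mathbb R^d$,

(i) $\ \mathbb E\sup_{|t-s|\le\delta}|Y_K(t)-Y_K(s)|^q\le C_q(\delta^{q/2}+b^{q-2})$;

(ii) $\ \mathbb E\sup_{|t|\le R}|Y_K(t)|^q\le C_qR^d\min(R,1/\epsilon)^{q/2}$.

**Proof.** We use Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996). Suppose a class $\mathcal G$ has $L^2(P)$ bracketing numbers $N_{[\,]}(u)$, and its envelope is the indicator of a set of probability at most $\sigma^2$. These theorems give
$$\Big\|\sup_{\mathcal G}|n(P_n-P)g|\Big\|_q\le C_q\Big\{\sqrt n\int_0^\sigma\sqrt{1+\log N_{[\,]}(u)}\,du+(n\sigma^2)^{1/q}\Big\}.$$
For the class $\{g_{K,t}-g_{K,s}:|t-s|\le\delta\}$ we may take $\sigma^2=C\delta/(nb^2)$. For $0<u\le1$, a $u\delta$-net of values of $t$, together with the shells of width $u\delta\gamma$, gives at most $(3/u)^d$ brackets of size $C\sigma\sqrt u$. This proves (i).

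By (2.2) and Rosenthal's inequality, $\|Y_K(s)\|_q\le C_q\min(R,1/\epsilon)^{1/2}$ for $|s|\le R$. Covering this ball by $CR^d$ unit balls and using (i) gives (ii). ∎

Because we use brackets, the translates of $K$ need not form a VC class.

**Lemma 2.3 (Moments).** Let $\rho_K=\max\{|\theta-\theta_K|/\gamma:\theta\in\hat\Theta_K\}$. Then $\mathbb E\rho_K^q\le C_q$ for every $q\ge1$.

**Proof.** At a maximizer, $X_K(t)\ge0$. For $1\le R\le1/\gamma$, inequality (ii) bounds the probability of a maximizer in $R\le|t|\le2R$ by $C_qR^{d-3q/2}$. It bounds the probability of one in $1/\gamma\le|t|\le n/\gamma$ by $C_q(n/\gamma)^d\gamma^{3q/2}$, which is smaller than any given power of $1/n$ when $q$ is large.

A maximizing window contains an observation, so $\gamma\rho_K\le C+\max_i|\xi_i|$. Since $P$ has all moments, the event $\gamma\rho_K>n$ contributes $o(1)$ to each moment of $\rho_K$. ∎

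The next theorem rests on two exact relations, both obtained by adding one observation. For qualitative results on the diameter of sets of empirical maximizers, see Caponnetto and Rakhlin (2006).

**Theorem 2.4 (Ties and Bias).** If $p$ is regular, then for every choice of maximizer,
$$\mathbb E\operatorname{diam}\hat\Theta_K\le C\gamma^2,\qquad |\mathbb E\hat\theta_K-\theta_K|\le C\gamma\epsilon .$$
If $\nabla^2p$ is Lipschitz, the second bound improves to $C\gamma^2$.

**Proof.** Let $M_n$ be the largest number of the first $n$ observations covered by a translate of $hK$. Put $\hat K=\hat\theta_K+hK$, and let $U=\hat\Theta_K+hK$ be the union of all maximizing windows. Since the counts are integers,
$$M_{n+1}=M_n+1\{\xi_{n+1}\in U\}.\tag{2.4}$$
Deleting each of $n+1$ observations in turn shows that $n\mathbb EM_{n+1}\le(n+1)\mathbb EM_n$. Hence $\mathbb EPU\le\mathbb EM_n/n=\mathbb EP_n\hat K$. With $\hat t=(\hat\theta_K-\theta_K)/\gamma$, we obtain
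$$\mathbb EP(U\setminus\hat K)\le\mathbb E(P_n-P)\hat K=h^d\gamma^2\,\mathbb EY_K(\hat t)\le Ch^d\gamma^2.\tag{2.5}$$
The last step follows from 2.2(ii) and Lemma 2.3, because
$$\mathbb E|Y_K(\hat t)|\le\sum_{j\ge1}\Big\|\sup_{|t|\le j}|Y_K(t)|\Big\|_2\,\mathbb P\{\rho_K\ge j-1\}^{1/2}.$$

Fix a small $\delta>0$ and let $E=\{\gamma\rho_K\le\delta\}$. Then $\mathbb PE^c=O(\gamma^q)$ for every $q$, and on $E$ we have $p\ge c$ throughout $U$. Write $D=\operatorname{diam}\hat\Theta_K$. Some maximizer is at distance at least $D/2$ from $\hat\theta_K$. So on $E$, (2.2) gives
$$P(U\setminus\hat K)\ge ch^{d-1}\min(D,h).$$
Consequently $\mathbb E\min(D,h)\le Ch\gamma^2$ and $\mathbb P\{D\ge h\}\le C\gamma^2$. Therefore
$$\mathbb ED\le Ch\gamma^2+2\gamma\|\rho_K\|_2\,\mathbb P\{D\ge h\}^{1/2}\le C\gamma^2 .$$

For the bias, let $m(a_1,\ldots,a_{n+1})$ be the expectation of $M_{n+1}$ when each $\xi_i$ is replaced by $\xi_i+a_i$. This function is $C^1$, since $M_{n+1}$ is bounded and $\nabla p$ is integrable. It is symmetric in its arguments, and it is constant on the diagonal $a_1=\cdots=a_{n+1}$. Each of its partial gradients therefore vanishes at the origin. By (2.4),
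$$m(0,\ldots,0,a)=\mathbb EM_n+\mathbb E\int_Up(x-a)\,dx .$$
It follows that
$$\mathbb E\int_U\nabla p(x)\,dx=0.\tag{2.6}$$
Hence $h^d\,\mathbb E\nabla F_K(\hat\theta_K)=-\mathbb E\int_{U\setminus\hat K}\nabla p$.

On $E$ we have $|\nabla p|\le Cp$ throughout $U$, and under (S) even $|\nabla p|\le C(\delta+h)p$. The event $E^c$ is negligible, because $h\ge\gamma$ and $\int|\nabla p|<\infty$. Since $\delta$ is arbitrary, (2.5) gives
$$\mathbb E\nabla F_K(\hat\theta_K)=O(\gamma^2),\quad\text{and }o(\gamma^2)\text{ under (S)}.\tag{2.7}$$
Expand $\nabla F_K$ about its zero $\theta_K$. The remainder is at most $C|\hat\theta_K-\theta_K|^2/h$, or $C|\hat\theta_K-\theta_K|^2$ when $\nabla^2p$ is Lipschitz. Now apply (2.1) and Lemma 2.3. ∎

Call a statistic *$S$-local* if it does not change when an observation outside $S$ is moved to another point outside $S$. The following lemma is a version of the variance drop inequality of Madiman and Barron (2007), and like that inequality it is proved with the Hoeffding decomposition. The number $\omega$ plays the role of the revealment of Schramm and Steif (2010).

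**Lemma 2.5 (Variance of an Average).** Let $Z_K$ be real $S_K$-local statistics with $\int\mathbb EZ_K^2\,d\mu<\infty$. If $\mu\{K:x\in S_K\}\le\omega$ for all $x$, then
$$\operatorname{Var}\int Z_K\,d\mu\le4\omega\int\operatorname{Var}Z_K\,d\mu .$$

**Proof.** Let $Q_K$ be conditional expectation in $L^2(P)$ given the $\sigma$-field generated by the Borel subsets of $S_K$. If $Pf=0$ and $PS_K\le1/2$, then
$$\|Q_Kf\|_2^2=P(f^21_{S_K})+\frac{(Pf1_{S_K})^2}{PS_K^c}\le2P(f^21_{S_K}).$$
Also $\mu\{K:PS_K>1/2\}\le2\omega$. Hence $\int Q_K\,d\mu\le4\omega I$ as an operator on functions of mean zero.

The operator $Q_K^{\otimes n}$ preserves each summand of the Hoeffding decomposition of $L^2(P^n)$. On a summand of order $k\ge1$ it acts as $Q_K^{\otimes k}\le Q_K\otimes I^{\otimes(k-1)}$. So every centered $G$ satisfies
$$\int\|Q_K^{\otimes n}G\|_2^2\,d\mu\le4\omega\|G\|_2^2 .$$
Center the $Z_K$ and take $G=\int Z_K\,d\mu$. By locality,
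$$\|G\|_2^2=\int\langle Z_K,Q_K^{\otimes n}G\rangle\,d\mu\le\Big(4\omega\int\|Z_K\|_2^2\,d\mu\Big)^{1/2}\|G\|_2 .\qquad∎$$

We measure the concentration of the boundaries by
$$\omega_n=\sup_x\mu\{K:x\in S_K(1)\}.$$
Each shell $S_K(1)$ has volume at least $ch^d\epsilon$ and lies in $B(0,Ch)$, so $c\epsilon\le\omega_n\le1$. Covering a ball of radius $R\gamma$ by balls of radius $\gamma$ gives
$$\sup_x\mu\{K:x\in S_K(R)\}\le CR^d\omega_n\qquad(R\ge1).\tag{2.8}$$

**Theorem 2.6 (Rate of Convergence).** Let $\mu$ and $w$ be arbitrary, possibly depending on $n$, with $|w|\le1$. Then $T_n=O_p(\gamma\sqrt{\omega_n})$. If $p$ is regular, $\mathbb E|T_n|\le C\gamma\sqrt{\omega_n}$.

**Proof.** For $1\le R\le\infty$, let $t_K^R$ be the lexicographically smallest maximizer of $X_K$ on $\{|t|\le R\}$. For a family of statistics $Z_K$, put
$$\mathcal A_n[Z]=\omega_n^{-1/2}\int w(K)(Z_K-\mathbb EZ_K)\,\mu(dK).$$
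By Theorem 2.4,
$$\mathbb E\Big|\frac{T_n}{\gamma\sqrt{\omega_n}}-\mathcal A_n[t^\infty]\Big|\le\frac{C\epsilon}{\sqrt{\omega_n}}\le C\sqrt\epsilon.\tag{2.9}$$

The statistic $t_K^R$ is $S_K(R)$-local, and $|t_K^R-t_K^\infty|\le2\rho_K1\{\rho_K>R\}$. So $\|t_K^R-t_K^\infty\|_2\le C_qR^{-q}$ for every $q$. Apply Lemma 2.5 and (2.8) to each coordinate of each term in
$$t_K^\infty-t_K^R=\sum_{j\ge0}\big(t_K^{2^{j+1}R}-t_K^{2^jR}\big).$$
This gives
$$\|\mathcal A_n[t^\infty]-\mathcal A_n[t^R]\|_2\le C_q\sum_{j\ge0}(2^jR)^{d/2-q}\le C/R.\tag{2.10}$$
Lemma 2.5 also gives $\|\mathcal A_n[t^1]\|_2\le C$. ∎

For a point mass, $\omega_n=1$ and we recover Kim's rate.

## 3. WEAK CONVERGENCE

In this section $\mu$ and $w$ do not depend on $n$. We first construct the limit for one window and its small dilations.

Let $\nu$ be the outer unit normal and $\sigma$ the surface measure on $\partial K$. Put
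$$\kappa(dz)=(z^\top\nu)\,\sigma(dz),\qquad N(z)=\nabla\|z\|_K=\nu/(z^\top\nu).$$
The vector $N$ is defined almost everywhere, $|N|\le L$, and $\int N\,d\kappa=0$. In the coordinates $x=rz$ we have $dx=r^{d-1}dr\,\kappa(dz)$.

Let $p_K(z)=p(0)$ under (S) and $p_K(z)=p(\theta_K+z)$ under (F). Let $\mathcal W$ be gaussian white noise on $\partial K\times\mathbb R$ with intensity $p_K(z)\kappa(dz)\,dv$. Define
$$W_K(t,y)=\mathcal W\big(1\{v\le y+t^\top N(z)\}-1\{v\le y\}\big),$$
$$\tau_K(y)=\arg\max_t\Big\{W_K(t,y)-\tfrac12t^\top V_Kt\Big\}.$$
We omit the argument $y$ when it is $0$. We write $\tau_K^R$ for the maximizer over $|t|\le R$.

The increment $W_K(s)-W_K(t)$ has variance $\int|(s-t)^\top\nu|\,p_K\,d\sigma$. So $W_K$ has a continuous version with stationary increments, and $W_K(a\,\cdot)$ has the law of $|a|^{1/2}W_K$ for real $a$. The argument of Lemma 2.3 then shows that a maximizer exists and has all moments. It is unique by Lemma 2.6 of Kim and Pollard (1990), which says that a continuous gaussian process with nondegenerate increments almost surely has at most one maximizer. The process $\tau_K(y)$ is stationary in $y$.

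**Theorem 3.1 (One Window).** For every $K\in\mathcal K$ and every choice of maximizer,
$$(nh^{d+1})^{1/3}(\hat\theta_K-\theta_K)\rightsquigarrow\tau_K .$$
This holds jointly with $t_K^R\rightsquigarrow\tau_K^R$ and with $Y_K\rightsquigarrow W_K$ uniformly on compacta. If $p$ is regular, all moments converge. If in addition (S) holds and $p$ has bounded continuous third derivatives, then
$$\gamma^{-2}(\mathbb E\hat\theta_K-\theta_K)\to\tfrac12A^{-1}\sum_{j,k}\mathbb E(\tau_{K,j}\tau_{K,k})\,\partial_j\partial_k\nabla p(0).\tag{3.1}$$

**Proof.** Use the coordinates $x=\theta_K+h(1+\epsilon v)z$, with $z\in\partial K$. The density of $nb^2P$ with respect to $\kappa(dz)\,dv$ tends to $p_K(z)$, uniformly for bounded $v$. For almost every $z$,
$$\|(1+\epsilon v)z-\epsilon t\|_K=1+\epsilon\big(v-t^\top N(z)\big)+o(\epsilon).\tag{3.2}$$
Thus $g_{K,t}$ tends almost everywhere to $1\{v\le t^\top N\}-1\{v\le0\}$, and it vanishes outside a bounded range of $v$. So the covariances of $Y_K$ converge to those of $W_K$. The summands are $O(b)$, and Lindeberg's theorem gives convergence of the finite dimensional distributions.

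To obtain stochastic equicontinuity, cover a compact set by $O(\delta^{-d})$ balls of radius $\delta$ and use 2.2(i) with $q>2d$. Also $\mathbb EX_K(t)\to-\frac12t^\top V_Kt$ uniformly on compacta. Lemma 2.3 and uniqueness of the limiting maximizers now give the joint convergence, by almost sure representation as in Theorem 2.7 of Kim and Pollard (1990). Lemma 2.3 also gives uniform integrability. For (3.1), expand $\nabla F_K$ to second order in (2.7). ∎

Formula (3.1) shows that the order $\gamma^2$ for the bias cannot be improved.

Define
$$H_K=\int NN^\top p_K\,d\kappa,\qquad \Gamma_K=\int_{-\infty}^{\infty}\operatorname{Cov}\big(\tau_K(0),\tau_K(y)\big)\,dy .$$
We have $H_K\ge cI$, because $\int|e^\top\nu|\,d\sigma\ge c$ for unit vectors $e$. An integral of the same type as $\Gamma_K$ appears in the limit theorem of Groeneboom, Hooghiemstra and Lopuhaä (1999) for the $L_1$ error of the Grenander estimator.

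Let $f_1$ and $f_2$ be the symmetric kernels of orders one and two in the Wiener–Itô expansion of $\tau_K$. The variable $\tau_K^R$ depends only on the noise in $|v|\le LR$, and $\|\tau_K-\tau_K^R\|_2\le C_qR^{-q}$. So the parts of $f_1$ and $f_2$ outside this range have $L^2$ norm $O(R^{-q})$ for every $q$. In particular, the kernels can be integrated against functions of polynomial growth in $v$.

The next lemma uses the familiar device of tilting a process with stationary increments; see Pimentel (2014).

**Lemma 3.2 (The Limit Process).** For almost every $z$,
$$\int f_1(z,v)\,dv=V_K^{-1}N(z).\tag{3.3}$$
The integral $\Gamma_K$ converges absolutely, and $\Gamma_K-V_K^{-1}H_KV_K^{-1}$ is positive definite.

**Proof.** Write $V=V_K$ and $H=H_K$. Let $\ell(z,v)=\ell_0(z)+v\ell_1(z)$, with $\ell_0$ and $\ell_1$ bounded. Shifting the noise by $\delta\ell$ adds $\delta(a^\top t+\frac12t^\top Bt)$ to $W_K(t)$, where
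$$a=\int\ell_0Np_K\,d\kappa,\qquad B=\int\ell_1NN^\top p_K\,d\kappa .$$
For small $\delta>0$ the new maximizer has uniformly bounded moments. Its mean is $\delta(V-\delta B)^{-1}a$, by stationarity of increments and symmetry.

Take $R=\delta^{-1/10}$. Restricting the maximization to $|t|\le R$ changes this mean by $o(\delta^2)$. The shift may then be restricted to $|v|\le LR$, where its norm is $O(\delta R^{3/2})$.

The Cameron–Martin formula says that a functional with kernels $f_k$ has mean $\sum_k\langle f_k,\lambda^{\otimes k}\rangle$ after a square integrable shift $\lambda$. Apply it to $\tau_K^R$. The terms of order at least three total $O(\delta^3R^{9/2})=o(\delta^2)$. In the other terms, removing both truncations costs $O(R^{-q})$ for every $q$. Comparing powers of $\delta$ gives
$$\langle f_1,\ell\rangle=V^{-1}a,\qquad\langle f_2,\ell\otimes\ell\rangle=V^{-1}BV^{-1}a.\tag{3.4}$$
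The first identity proves (3.3).

For a functional $\Phi$ of the noise, let $\Phi_y$ be its translate by $y$ in the variable $v$. If $\Phi$ and $\Phi'$ depend only on $|v|\le LR$ and $|v|\le LR'$ respectively, then
$$\int|\operatorname{Cov}(\Phi,\Phi'_y)|\,dy\le2L(R+R')\|\Phi\|_2\|\Phi'\|_2.\tag{3.5}$$
A dyadic decomposition in $R$ now shows that $\Gamma_K$ converges absolutely.

Split $\tau_K$ into its first chaos, its second chaos and the remainder. These parts are uncorrelated at all lags. Each is stationary with integrable covariance, so each contributes a nonnegative definite matrix to $\Gamma_K$. By (3.3), the first contributes $V^{-1}HV^{-1}$. In a direction $u\ne0$, the second contributes twice the squared $L^2$ norm of
$$\bar f(z,z',s)=\int u^\top f_2(z,v;z',v+s)\,dv .$$

It remains to show that $\bar f\ne0$. For $e\in\mathbb R^d$, the integral of $\bar f$ against $s\,e^\top N(z)/p_K(z')$ equals
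$$u^\top\big\langle f_2,\ (e^\top N)\otimes(v/p_K)-(v\,e^\top N)\otimes(1/p_K)\big\rangle .$$
We evaluate this by polarizing (3.4). Both factors of the second product have $a=0$, since $\int N\,d\kappa=0$, so that product contributes nothing. The first product gives
$$\tfrac12u^\top V^{-1}\Big(\int NN^\top d\kappa\Big)V^{-1}He,$$
which is nonzero for a suitable $e$. ∎

As in the method of Breuer and Major (1983), we next replace the nonlinear functional by a finite expansion.

**Lemma 3.3 (Approximation).** For each $R\ge1$ there are points $t_1,\ldots,t_m$ in $B(0,R)$ and trigonometric polynomials $\phi_K:\mathbb R^m\to\mathbb R^d$, chosen measurably from a finite list, such that
$$\int\|\tau_K^R-\phi_K(W_K)\|_2^2\,d\mu\le R^{-2d-4},\qquad\limsup_n\|\mathcal A_n[t^\infty]-\mathcal A_n[\phi(Y)]\|_2\le C/R .$$
Here $W_K$ and $Y_K$ are evaluated at $t_1,\ldots,t_m$.

**Proof.** Consider the trigonometric polynomials with rational coefficients and frequencies in the values of $W_K$ at rational points of $B(0,R)$. They form a countable set, dense among the square integrable functionals of $W_K$ on this ball. For each $K$, take the first one within $R^{-d-2}/2$ of $\tau_K^R$. Replace it by zero if its index exceeds a large constant. Since $|\tau_K^R|\le R$, this gives the first inequality.

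By Theorem 3.1 and bounded convergence,
$$\int\|t_K^R-\phi_K(Y_K)\|_2^2\,d\mu\to\int\|\tau_K^R-\phi_K(W_K)\|_2^2\,d\mu .$$
The differences on the left are $S_K(R)$-local. Lemma 2.5, (2.8) and (2.10) give the second inequality. ∎

**Theorem 3.4 (Asymptotic Normality).** If $\omega_n\to0$, there is a bounded sequence of covariance matrices $\Sigma_n$ such that the Prokhorov distance between the law of $T_n/(\gamma\sqrt{\omega_n})$ and $N(0,\Sigma_n)$ tends to zero.

**Proof.** Take $\Sigma_n=\operatorname{Var}\mathcal A_n[t^\infty]$. By the Cramér–Wold device, applied along subsequences, we may assume that $w$ is a row vector. By (2.9) and Lemma 3.3, it suffices to show that $G=\mathcal A_n[\phi(Y)]$ is asymptotically $N(0,\operatorname{Var}G)$ for each fixed $R$. Constants in this proof may depend on $R$.

Expand $\phi_K$ in complex exponentials. Let $u=(K,a)$ range over the windows and the finitely many frequencies $a\in\mathbb R^m$. Let $du$ be the product of $\mu$ and counting measure. Put $S_u=S_K(R)$ and $y_u=b\sum_ja_jg_{K,t_j}$.

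Then $|y_u|\le Cb1_{S_u}$. Both $nPy_u=\sum_ja_j\mathbb EX_K(t_j)$ and $nPy_u^2$ are bounded, so $Pe^{\mathrm iy_u}=1+O(1/n)$. Define
$$\chi_u=\frac{e^{\mathrm iy_u}}{Pe^{\mathrm iy_u}}-1,\qquad\Pi_{u,k}=\prod_{i\le k}\big(1+\chi_u(\xi_i)\big),\qquad\Lambda(u,u')=nP\chi_u\chi_{u'} .$$
The sequences $(\Pi_{u,k})_{k\le n}$ are uniformly bounded martingales, and
$$G=\omega_n^{-1/2}\int c_u(\Pi_{u,n}-1)\,du\tag{3.6}$$
with bounded nonrandom coefficients $c_u$. The function $e^{\mathrm iy_u}-1$ vanishes off $S_u$ and has mean $O(1/n)$. Together with (2.3) and (2.8), this gives
$$|\Lambda(u,u')|\le Cnb^2P(S_u\cap S_{u'})+\frac Cn,\qquad\sup_u\int|\Lambda(u,u')|\,du'\le C\omega_n.\tag{3.7}$$

The martingale differences of $G$ are
$$\omega_n^{-1/2}\int c_u\Pi_{u,k-1}\chi_u(\xi_k)\,du .$$
They are real, and they are bounded by $C\omega_n^{-1/2}(b\omega_n+1/n)$, which tends to zero. The sum of their conditional variances is
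$$Q=\frac1{n\omega_n}\sum_{k\le n}\iint c_uc_{u'}\Lambda(u,u')\,\Pi_{u,k-1}\Pi_{u',k-1}\,du\,du' .$$

Let $f(x)=\mu\{K:x\in S_K(R)\}$. Moving one observation from $x$ to $x'$ changes $\Pi_{u,k}$ by at most $Cb\{1_{S_u}(x)+1_{S_u}(x')\}$. By (3.7), it changes $Q$ by at most $Cb\{f(x)+f(x')\}$. The Efron–Stein inequality gives
$$\operatorname{Var}Q\le Cnb^2Pf^2\le C\omega_n\,nb^2Pf\le C\omega_n\to0 .$$
Thus $Q-\operatorname{Var}G\to0$ in probability. A martingale with uniformly small differences, whose conditional variances have a sum converging in probability to a constant, is asymptotically normal with that variance (Hall and Heyde (1980), Corollary 3.1). Apply this along subsequences on which $\operatorname{Var}G$ converges. ∎

For general $\mu$, Theorem 3.4 does not assert that $\Sigma_n$ converges or is nondegenerate. We now identify the limit when the size of the window is continuously distributed.

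Let $J\subset(0,\infty)$ be a compact interval. Let $\pi$ be a distribution of *shapes*, that is, of convex bodies $K$ of a common volume such that $rK\in\mathcal K$ for all $r\in J$. Let $w$ be bounded, measurable and zero off $J$, and take
$$T_n=\iint w(r)(\hat\theta_{rK}-\theta_{rK})\,dr\,\pi(dK).\tag{3.8}$$
This has the form (1.1), with the length of $J$ absorbed in the weight. Under (F) we now assume that $\theta_K=0$ for all $K\in\mathcal K$. Define
$$\psi(x)=\int w(\|x\|_K)\,V_{\|x\|_KK}^{-1}\,\nabla\|x\|_K\ \pi(dK),$$
$$\Psi_n=(nh^d)^{-1/2}\sum_{i\le n}\big\{\psi(\xi_i/h)-\mathbb E\psi(\xi_i/h)\big\}.$$

The function $\psi$ is bounded and has compact support. So $\Psi_n\rightsquigarrow N(0,\Sigma_0)$, where
$$\Sigma_0=p(0)\int\psi\psi^\top dx\ \text{ under (S)},\qquad\Sigma_0=P\psi\psi^\top\ \text{ under (F)}.$$
In the second case $P\psi=0$, because $\int_{\partial(rK)}p\,\nu\,d\sigma=\nabla F_{rK}(0)=0$.

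Let $\mathcal P$ be the orthogonal projection onto sums $\sum_if(\xi_i)$ with $Pf=0$.

**Lemma 3.5 (The Linear Part).** For the average (3.8), $\omega_n\le C\epsilon$. If $\omega_n$ is replaced by $\epsilon$ in the definition of $\mathcal A_n$, as it will be from now on, then $\|\mathcal P\mathcal A_n[t^\infty]-\Psi_n\|_2\to0$.

**Proof.** Put $\eta_K(r)=\theta_{rK}/h$ on $J$, and extend it continuously by constants outside $J$. Its supremum and its Lipschitz constant tend to zero uniformly in $K$. This is trivial under (F). Under (S), implicit differentiation gives
$$\eta_K'(r)=-\Big(\int_K\nabla^2p(\theta_{rK}+hrz)\,dz\Big)^{-1}\int_K\nabla^2p(\theta_{rK}+hrz)\,z\,dz ,$$
which tends to zero because $\int_Kz\,dz=0$.

The equation $r=\|x-\eta_K(r)\|_K$ therefore has a unique solution $r_K(x)$, which is uniformly Lipschitz in $x$. The point $hx$ lies in $\theta_{rK}+hrK$ exactly when $r\ge r_K(x)$. Hence
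$$hx\in S_{rK}(R)\quad\text{implies}\quad|r-r_K(x)|\le CR\epsilon.\tag{3.9}$$
This proves $\omega_n\le C\epsilon$.

Fix $R$. In the notation of the previous proof, the projection of $e^{\mathrm ia^\top Y_K}$ is $\mathbb Ee^{\mathrm ia^\top Y_K}\sum_i\chi_u(\xi_i)$. Moreover $nP|\chi_u-\mathrm i(y_u-Py_u)|^2\to0$. Theorem 3.1 and Lemma 2.5 therefore show that
$$\Big\|\mathcal P\mathcal A_n[\phi(Y)]-\mathcal A_n\Big[\sum_j\beta_jY(t_j)\Big]\Big\|_2\to0,\qquad\beta_j(K)=\mathbb E\,\partial_j\phi_K(W_K).$$
Since $b\sqrt\epsilon=(nh^d)^{-1/2}$, the second average has the form of $\Psi_n$, with $\psi$ replaced by
$$\psi_n(x)=\sum_j\int\frac1\epsilon\int_{r_K(x-\epsilon t_j)}^{r_K(x)}w(r)\beta_j(rK)\,dr\,\pi(dK).$$

For every bounded measurable function $\alpha$ vanishing off $J$,
$$\frac1\epsilon\int_{r_K(x-\epsilon t)}^{r_K(x)}\alpha(r)\,dr\to\alpha(\|x\|_K)\,t^\top\nabla\|x\|_K\quad\text{in }L^2(dx).\tag{3.10}$$
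To see this, note that both sides are uniformly bounded and supported in a fixed ball. If $\alpha$ is continuous, convergence holds at every point where $\|\cdot\|_K$ is differentiable, because the subgradients of a convex function are continuous at such points. By (2.2), both sides have $L^1$ norm at most $C|t|\int|\alpha|$. The general case follows by approximating $\alpha$ in $L^1$.

Thus $\psi_n$ converges in $L^2(dx)$ to the function obtained from $\psi$ by replacing each $V_K^{-1}$ with $B_K=\sum_j\beta_j(K)t_j^\top$. To compare these matrices, put
$$Z=H_K^{-1}\,\mathcal W\big(N1\{|v|\le LR\}\big).$$
Then $\|Z\|_2\le C\sqrt R$, and $\operatorname{Cov}(Z,W_K(t))=t$ for $|t|\le R$. Gaussian integration by parts gives $B_K=\mathbb E\phi_K(W_K)Z^\top$. On the other hand, (3.3) gives $\mathbb E\tau_KZ^\top=V_K^{-1}+O(1/R)$. By Lemma 3.3,
$$\int|B_K-V_K^{-1}|^2\,d\mu\le C/R^2 .$$
Hence $\limsup_n\|\psi_n-\psi\|_{L^2(dx)}\le C/R$. Since $p$ is bounded and $\mathcal P$ is a contraction,
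$$\limsup_n\|\mathcal P\mathcal A_n[t^\infty]-\Psi_n\|_2\le C/R .$$
Let $R\to\infty$. ∎

Call $\pi$ *transversal* if, for $\pi\times\pi$-almost every pair $(K,K')$, the set $\partial K\cap\partial(sK')$ has surface measure zero for every $s>0$. For $d\ge2$, examples are any atomless distribution of ellipsoids and the distribution of a uniformly rotated cube.

**Theorem 3.6 (Limit Distribution of the Average).** Assume (S), or (F) with all $\theta_K=0$. Let $T_n$ be given by (3.8), with any choice of maximizers.

(i) If $\pi$ is transversal, then
$$\sqrt{nh^{d+2}}\,T_n=\Psi_n+o_p(1)\rightsquigarrow N(0,\Sigma_0).$$

(ii) If $\pi$ is concentrated on a single shape $K$, then
$$\sqrt{nh^{d+2}}\,T_n\rightsquigarrow N(0,\Sigma),\qquad\Sigma=\int_Jr\,w(r)\Gamma_{rK}w(r)^\top dr .$$
If $w$ is scalar and not almost everywhere zero, then $\Sigma-\Sigma_0$ is positive definite.

**Proof.** By (2.9) we may replace $\sqrt{nh^{d+2}}\,T_n$ with $\mathcal A_n[t^\infty]$. Fix $R$ and let $G=\mathcal A_n[\phi(Y)]$.

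(i) By Lemmas 3.3 and 3.5, it suffices to prove $\|G-\mathcal PG\|_2\to0$. For each coordinate, (3.6) gives
$$\|G-\mathcal PG\|_2^2=\frac1\epsilon\iint c_uc_{u'}\Big\{\Big(1+\frac\Lambda n\Big)^n-1-\Lambda\Big\}\,du\,du'\le\frac{C_R}\epsilon\iint|\Lambda|^2\,du\,du' .$$
For two shapes $K,K'$, put
$$\Omega(r,r')=nb^2P\big(S_{rK}(R)\cap S_{r'K'}(R)\big).$$
By (2.3) and (3.9), $\Omega\le C_R$ and $\int_J\Omega(r,r')\,dr'\le C_R\epsilon$. In view of (3.7) and dominated convergence, it is enough to show that $\sup_{r,r'}\Omega(r,r')\to0$ for almost every pair of shapes.

If $hx$ lies in the first shell, then $x=\eta_K(r)+(r+O(\epsilon))z$ for some $z\in\partial K$. If it also lies in the second shell, then $\big|\|z\|_{K'}-r'/r\big|\le\delta_n$, for a sequence $\delta_n\to0$ that does not depend on $r$ or $r'$. Therefore
$$\sup_{r,r'}\Omega(r,r')\le C_R\sup_s\kappa\big\{z\in\partial K:\big|\|z\|_{K'}-s\big|\le\delta_n\big\}.$$
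Transversality says that the distribution of $\|z\|_{K'}$ under $\kappa$ has no atoms. So the right side tends to zero.

(ii) By Theorem 3.4, we need only find the limit of the covariance. We have
$$\operatorname{Var}G=\frac1\epsilon\iint w(r)\operatorname{Cov}\big(\phi_{rK}(Y_{rK}),\phi_{r'K}(Y_{r'K})\big)w(r')^\top dr\,dr' .$$
If $|r-r'|>CR\epsilon$, the two shells are disjoint by (3.9), and the covariance is $O(1/n)$ by (3.7). This region is negligible.

In the remaining region substitute $r'=r(1+\epsilon y)$, so that $y$ is bounded. Since $\theta_{r'K}-\theta_{rK}=o(\gamma)$, the expansion (3.2) shows that $(Y_{rK},Y_{r'K})$ converges in finite dimensional distributions to $(W_{rK}(\cdot,0),W_{rK}(\cdot,y))$. Translation is continuous in $L^1(dr)$, so $w(r')$ and the coefficients of $\phi_{r'K}$ may be replaced by their values at $r$. Hence
$$\operatorname{Var}G\to\int_Jr\,w(r)\Big[\int\operatorname{Cov}\big(\phi_{rK}(W_{rK}(\cdot,0)),\phi_{rK}(W_{rK}(\cdot,y))\big)\,dy\Big]w(r)^\top dr .$$
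By (3.5), the dyadic decomposition of $\tau_{rK}$ and Lemma 3.3, this limit is within $C/R$ of $\Sigma$. Letting $R\to\infty$ gives $\operatorname{Var}\mathcal A_n[t^\infty]\to\Sigma$.

Finally, polar coordinates give
$$\Sigma_0=\int_Jr\,w(r)V_{rK}^{-1}H_{rK}V_{rK}^{-1}w(r)^\top dr .$$
The last assertion follows from Lemma 3.2. ∎

Under (S), suppose that $w$ is scalar with $\int w=1$, and form the averaged kernel
$$\bar k(x)=\iint w(r)\frac{1_{rK}(x)}{|rK|}\,dr\,\pi(dK).$$
Then $\psi=-A^{-1}\nabla\bar k$, and
$$\Sigma_0=p(0)\,A^{-1}\Big(\int\nabla\bar k\,\nabla\bar k^\top dx\Big)A^{-1}.$$
This matrix is positive definite, because $\bar k$ is Lipschitz, compactly supported and not zero. These are the classical influence function and covariance of the mode estimator with a smooth kernel $\bar k$. So for transversal shapes, averaging the maximizers gives the same first order expansion as maximizing the average. For a single shape it does not.

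The optimal bandwidth now changes as follows.

**Corollary 3.7 (Optimal Rate).** Let $p$ be as in (S) and of class $C^s$ near $0$, for an integer $s\ge3$. Let $\pi$ be as in either part of Theorem 3.6. Let $w$ be scalar, with $\int w=1$ and $\int r^jw(r)\,dr=0$ for $2\le j\le s-2$. If $h=n^{-1/(2s+d)}$, then $n^{(s-1)/(2s+d)}\bar\theta_n$ has a nondegenerate normal limit.

If $w$ is also $C^1$ and supported in the interior of $J$, the same limit holds for any random bandwidth $\hat h$ with $\hat h/h\to1$ in probability.

**Proof.** We have $\theta_{rK}=\vartheta_K(hr)$, where $\vartheta_K(u)$ is the solution near $0$ of $\int_K\nabla p(\vartheta+uz)\,dz=0$. By the implicit function theorem, uniformly in $K$,
$$\vartheta_K(u)=\sum_{j=2}^{s-1}a_j(K)u^j+o(u^{s-1}).$$
The conditions on $w$ therefore make $h^{1-s}(\bar\theta_n-T_n)$ converge to a constant. Since $h^{1-s}=\sqrt{nh^{d+2}}$, Theorem 3.6 gives the first assertion.

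Using the bandwidth $\lambda h$ amounts to using the weight $w_\lambda(r)=w(r/\lambda)/\lambda$. Apply Theorem 2.6 to the weights $\partial_\lambda w_\lambda$ and integrate over $\lambda$. For small $\delta$ this gives
$$\mathbb E\sup_{|\lambda-1|\le\delta}|T_n(w_\lambda)-T_n(w)|\le C\delta\,(nh^{d+2})^{-1/2}.$$
The normalized nonrandom part converges, uniformly for $\lambda$ near $1$, to $\lambda^{s-1}$ times its limit at $\lambda=1$. The second assertion follows. ∎

This is the minimax rate for densities with $s$ derivatives (Tsybakov (1990); Romano (1988) for $d=1$). When $s=3$, the weight $w$ can be any bounded probability density on $J$.

Finitely many windows suffice to obtain these limits for $T_n$. By Lemma 2.3, replacing $\mu$ with the empirical measure of $m$ independent draws from it changes $T_n$ by $O_p(\gamma/\sqrt m)$. Theorem 3.6 is therefore unaffected if $m\epsilon\to\infty$.

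## 4. APPLICATION

We revisit the two examples of Kim (1994).

**Example 4.1.** Let $P$ be the standard normal distribution on $\mathbb R^d$, with $d\ge2$, and take $h=1$. A single ball gives the rate $n^{-1/3}$.

Let $B$ be the unit ball. The divergence theorem gives
$$V_{rB}=v(r)I,\qquad v(r)=|rB|\,(2\pi)^{-d/2}e^{-r^2/2}.$$
For a centered ellipsoid $K$, the function $F_{rK}$ is even and log-concave, so it decreases along rays from $0$. If $K$ is close to $B$ and $r\in J$, its Hessian at $0$ is uniformly negative definite and its third derivatives are bounded. Thus (F) holds with $\theta_{rK}=0$. By Theorem 3.6(ii), an average over concentric balls is already asymptotically normal at the rate $n^{-1/2}$.

Now take $w(r)=rv(r)/c_J$ on $J$, where
$$c_J=\int_Jrv(r)\,dr=\frac1d\,\mathbb E|\xi_1|^21\{|\xi_1|\in J\}.$$
For the single shape $B$ we get $\psi(x)=x\,1\{|x|\in J\}/c_J$ and $\Sigma_0=I/c_J$. The actual limit covariance for balls is strictly larger than this.

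Take instead an atomless distribution of ellipsoids of volume $|B|$. Then Theorem 3.6(i) applies. As the ellipsoids approach $B$, the function $\psi$ converges boundedly and almost everywhere to the one just found. Also $c_J\to1$ as $J$ increases to $(0,\infty)$. So the limit covariance of $\sqrt n\,\bar\theta_n$ can be made arbitrarily close to $I$, which is the information bound for the normal location model.

**Example 4.2.** Let $d=2$. Let $p$ be as in (S) and of class $C^3$ near $0$, with
$$p(x)=c_0-c_2|x|^2+c_3(x_1^3+x_2^3)+o(|x|^3).$$
For a disc of radius $u$, Kim computed the population maximizer $(3c_3/8c_2)u^2(1,1)^\top+o(u^2)$ and found the optimal rate $n^{-2/9}$.

Average over discs of radius $rn^{-1/8}$, where $r$ has a bounded density $w$ on $[1,2]$. Rescaling the white noise shows that under (S) the process $\tau_{rK}(y)$ has the law of $r^{-(d+1)/3}\tau_K(r^{(d+4)/3}y)$. Hence $\Gamma_{rK}=r^{-(d+2)}\Gamma_K$, and Theorem 3.6(ii) gives
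$$n^{1/4}\bar\theta_n\rightsquigarrow N\Big(\frac{3c_3}{8c_2}\int r^2w(r)\,dr\,\binom11,\ \ \Gamma_B\int r^{-3}w(r)^2\,dr\Big).$$
We have no closed form for $\Gamma_B$. If uniformly rotated squares are used in place of discs, the rate is again $n^{-1/4}$, and the limit covariance is the explicit matrix
$$\frac{c_0}{8c_2^2}\Big(\int|\nabla\bar k|^2\,dx\Big)I .$$

Discs also give confidence regions that require no estimate of $\Gamma_B$. Choose $m>2$ bounded probability densities $w_1,\ldots,w_m$ on $[1,2]$, with disjoint supports and a common value of $\int r^{-3}w_j^2\,dr$. Let $nh^6\to\infty$ and $nh^8\to0$. Apply Theorem 3.6(ii) with the matrices $w_jI$ stacked into one weight. The $m$ averages are then asymptotically independent normal vectors, centered at the mode, with a common nonsingular covariance. Hotelling's $T^2$ ellipse computed from these $m$ points is therefore an asymptotically exact confidence region for the mode.
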